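\documentclass[journal,twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\DeclareMathOperator{\RWF}{RWF}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}^{max}}
\newcommand{\Grob}{\mathscr{G}^{\mathrm{rob}}}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{A Short Convergence Proof for Robust Iterative Waterfilling Under a Corrected Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the existence, uniqueness and convergence theorem of Anandkumar, Anandkumar, Lambotharan and Chambers for the rate-maximization game with bounded channel uncertainty. We show by a two-user example that its printed condition, $\rho(\bS)<1-\rho(\bE)$, does not imply uniqueness. Here $\bS$ collects the cross gains and $\bE$ the uncertainty bounds. The condition that the original argument supports is $\rho(\bS+\bE)<1$. We give a short proof that an equilibrium always exists and that, under this corrected condition, it is unique and is the limit of totally asynchronous iterative waterfilling. The proof compares two water levels and then takes an upper limit. It needs no projection, weighted norm or asynchronous convergence theorem. Finally, we determine exactly which pairs $(\bS,\bE)$ guarantee uniqueness and convergence, and so recover the printed theorem for every pair for which it is true.
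\end{abstract}

\section{Introduction}\label{sec:intro}
Links that share a frequency-selective channel can allocate power without a central controller by iterative waterfilling, in which each link repeatedly maximizes its own rate against the interference it sees. When the cross gains are known only up to a bounded error, each link can maximize its worst-case rate instead. This robust game was introduced in \cite{AALC}. The main theorem there \cite[Theorem~1]{AALC} asserts that an equilibrium always exists. It also asserts that the equilibrium is unique, and is reached by asynchronous iterative waterfilling, if
\begin{equation}\label{eq:printed}
\rho(\bS)<1-\rho(\bE),
\end{equation}
where $\rho$ is the spectral radius and the matrices $\bS$ and $\bE$ hold the largest cross gains and the uncertainty bounds.

The proof in \cite{AALC} passes through several general theories, and its last step has a gap. This leaves three questions: i) Is \eqref{eq:printed} the right condition? ii) Can the theorem be read directly from the waterfilling formula? iii) What is the most that can be guaranteed from $\bS$ and $\bE$ alone?

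\subsection{Summary of Main Results}
Condition \eqref{eq:printed} is not sufficient, so the theorem cannot be proved as printed. Proposition~\ref{prop:counter} gives a game that satisfies \eqref{eq:printed} and has more than one equilibrium. What the argument of \cite{AALC} establishes is the same conclusion under
\begin{equation}\label{eq:correct}
\rho(\bS+\bE)<1 .
\end{equation}

Our main contribution is a short proof of this statement (Theorem~\ref{thm:main}). It covers any number of users and frequencies, spectral masks, unequal uncertainty bounds, the removal of unused frequencies from $\bS$, and every totally asynchronous schedule. There are two steps. First, two allocations with the same total power differ by as much power added as removed. It therefore suffices to bound the excess of the allocation with the lower water level, and for that allocation the levels drop out of the estimate. Second, the vector $\bd$ of upper limits of the users' errors is unaffected by delays. It satisfies $\bd\le(\bS+\bE)\bd$ and must vanish.

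Only two outside facts are used: Brouwer's fixed-point theorem, and the fact that the powers of a matrix with spectral radius below one tend to zero.

We then show that the correction loses no valid guarantee. Theorem~\ref{thm:exact} gives a necessary and sufficient condition on $(\bS,\bE)$ for uniqueness and convergence to hold in all games with these matrices. For two users this condition is \eqref{eq:correct}. The results of \cite{AALC} on the efficiency of the equilibrium are not treated here.

\subsection{Related Work}
Iterative waterfilling for interference channels was proposed by Yu, Ginis and Cioffi \cite{YGC}. Their convergence argument, for two users who update in turn with perfect channel knowledge and no masks, tracks the positive and negative parts of a change in the power spectrum. Lemma~\ref{lem:move} below builds on that idea. Conditions for more users were obtained in \cite{CKLC,LP,SLS}.

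The simplest proof we know for masks and totally asynchronous updates is that of Scutari, Palomar and Barbarossa \cite{SPB2,SPB}. It was carried over in \cite{AALC} to the robust game model of \cite{AB}, and in \cite{PS} to a different uncertainty model. In this approach, the Karush--Kuhn--Tucker conditions identify waterfilling with a Euclidean projection, which is nonexpansive. The theory of nonnegative matrices then supplies weights that make the joint mapping a contraction in a block-maximum norm. Delays are handled by the asynchronous convergence theorem of \cite{BT}, and existence in \cite{AALC} comes from Rosen's theorem \cite{Rosen}. Our proof of Theorem~\ref{thm:main} replaces Rosen's theorem by Brouwer's and does without the other steps.

Taking upper limits in a vector inequality is a familiar device in small-gain theory. Both this device and conditions of the form \eqref{eq:gain} appear in the work of Dashkovskiy, R\"uffer and Wirth \cite{DRW}. Spectral conditions for asynchronous iterations go back to Chazan and Miranker \cite{CM}, who also proved necessity for linear iterations, and to Baudet \cite{Baudet}. We are not aware of an earlier counterexample to \eqref{eq:printed} or an earlier statement of Theorem~\ref{thm:exact}.

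\subsection{Paper Outline}
Sections~\ref{sec:model} and~\ref{sec:game} recall the model and derive the best response. Section~\ref{sec:RE} states the corrected theorem. Section~\ref{sec:range} contains the counterexample and the exact condition, and Section~\ref{sec:concl} concludes. The whole proof of Theorem~\ref{thm:main} consists of Lemma~\ref{lem:BR} and Appendices~\ref{app:move} and~\ref{app:main}.

\section{System Model and Preliminaries}\label{sec:model}
\subsubsection*{Notations used}
We write $(t)^+=\max(t,0)$ and $[t]_0^c=\min\{(t)^+,c\}$. Inequalities and positive parts of vectors are taken entry by entry.

The model is that of \cite{AALC}. There are $Q\ge2$ users, indexed by $q,r\in\Omega=\{1,\dots,Q\}$, and $N$ frequencies, indexed by $k$. After division by the direct gain of user $q$, the noise power at receiver $q$ is $\sigma_q^2(k)>0$ and the nominal gain from transmitter $r\ne q$ is $F_{rq}(k)\ge0$. At each frequency, the true vector of cross gains into receiver $q$ lies within Euclidean distance $\epsilon_q\ge0$ of the nominal one.

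User $q$ has a budget $P_q>0$ and a mask $p_q^{max}(k)\ge0$ with $\sum_kp_q^{max}(k)>P_q$. Its strategy set $\mathcal P_q$ consists of the vectors $\bp_q\in\mathbb R^N$ with
\begin{equation}
0\le p_q(k)\le p_q^{max}(k),\qquad \sum_kp_q(k)=P_q .
\end{equation}
The allocations of the other users are denoted by $\bp_{-q}$.

We use the following two standard facts.
\begin{itemize}
\item A continuous map of a nonempty compact convex subset of $\mathbb R^m$ into itself has a fixed point (Brouwer).
\item If $\rho(\bM)<1$, then $\bM^j\to\mathbf 0$ as $j\to\infty$ \cite[Theorem~5.6.12]{HJ}.
\end{itemize}

\section{Robust Rate-Maximization Game Formulation}\label{sec:game}
\subsection{Robust Game}
By the Cauchy--Schwarz inequality, the largest noise plus interference that user $q$ can meet at frequency $k$ is
\begin{equation}\label{eq:Phi}
\Phi_q(k)=\sigma_q^2(k)+\sum_{r\ne q}F_{rq}(k)p_r(k)+\epsilon_q\sqrt{\sum_{r\ne q}p_r^2(k)} .
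\end{equation}
In the game $\Grob$, user $q$ chooses $\bp_q\in\mathcal P_q$ to maximize
\begin{equation}
R_q(\bp_q)=\sum_k\log\Big(1+\frac{p_q(k)}{\Phi_q(k)}\Big).
\end{equation}
A \emph{robust-optimization equilibrium} (RE) is a profile in which every user attains this maximum given the others.

\subsection{Robust Waterfilling Solution}
Define
\begin{equation}\label{eq:WF}
\big[\RWF_q(\bp_{-q})\big]_k=\big[\mu-\Phi_q(k)\big]_0^{p_q^{max}(k)},
\end{equation}
where the water level $\mu$ makes the entries sum to $P_q$. Such a level exists and is positive, because the sum is continuous in $\mu$, vanishes for $\mu\le0$ and exceeds $P_q$ for large $\mu$. The next lemma is classical, and we include a direct proof.

\begin{lemma}\label{lem:BR}
For fixed $\bp_{-q}$, the vector $\bx=\RWF_q(\bp_{-q})$ is the only maximizer of $R_q$ on $\mathcal P_q$.
\end{lemma}
\begin{proof}
Let $\by\in\mathcal P_q$. If $y(k)>x(k)$, then $x(k)$ is below the mask, so $\Phi_q(k)+x(k)\ge\mu$. If $y(k)<x(k)$, then $x(k)>0$, so $\Phi_q(k)+x(k)\le\mu$. Together with $\log t\le t-1$, this gives
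\[
\log\frac{\Phi_q(k)+y(k)}{\Phi_q(k)+x(k)}\le\frac{y(k)-x(k)}{\Phi_q(k)+x(k)}\le\frac{y(k)-x(k)}{\mu}.
\]
The first inequality is strict when $y(k)\ne x(k)$. The right-hand sides sum to zero, so $R_q(\by)<R_q(\bx)$ unless $\by=\bx$.
\end{proof}

In particular, \eqref{eq:WF} does not depend on the choice of $\mu$ when several levels meet the budget.

\section{Robust-Optimization Equilibrium}\label{sec:RE}
By Lemma~\ref{lem:BR}, the equilibria are the fixed points of the map $\RWF=(\RWF_q)_{q\in\Omega}$. The algorithm of \cite{AALC} starts from arbitrary $\bp_q^{(0)}\in\mathcal P_q$ and sets
\begin{equation}\label{eq:alg}
\bp_q^{(n+1)}=\begin{cases}
\RWF_q\big((\bp_r^{(\tau_r^q(n))})_{r\ne q}\big),&n\in\mathcal T_q,\\
\bp_q^{(n)},&n\notin\mathcal T_q.
\end{cases}
\end{equation}
Here $\mathcal T_q$ is the set of update times of user $q$, and $\tau_r^q(n)\in\{0,\dots,n\}$ is the date of its information about user $r$. Throughout, schedules are \emph{totally asynchronous} in the usual sense \cite{BT,SPB}: each $\mathcal T_q$ is infinite, and $\tau_r^q(n)\to\infty$ as $n\to\infty$ in $\mathcal T_q$. Delays may be unbounded.

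\subsection{Analysis of the Equilibrium}
For each $q$, let $\mathcal D_q$ be any set of frequencies outside which all best responses of user $q$ vanish. The set of all frequencies is always an admissible choice. The $Q\times Q$ matrices $\bS$ and $\bE$ have zero diagonal and, for $r\ne q$,
\begin{equation}
[\bS]_{qr}=\max_{k\in\mathcal D_q\cap\mathcal D_r}F_{rq}(k),\qquad[\bE]_{qr}=\epsilon_q ,
\end{equation}
where an empty maximum is zero. Put $\bM=\bS+\bE$, with entries $M_{qr}$.

\begin{thrm}\label{thm:main}
The game $\Grob$ has an RE for all channel gains, budgets, masks and uncertainty bounds. If $\rho(\bM)<1$, then the RE is unique, and iteration \eqref{eq:alg} converges to it from every feasible starting point under every totally asynchronous schedule.
\end{thrm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

With $\bE=\mathbf 0$ this is \cite[Theorem~1]{SPB}, so the short proof also applies to the game without uncertainty. For equal uncertainty bounds we obtain the following replacement for \cite[Corollary~1]{AALC}.

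\begin{corr}\label{cor:equal}
Let $\epsilon_q=\epsilon$ for all $q$, and let $\|\cdot\|$ be the matrix norm induced by the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. The uniqueness and convergence conclusions of Theorem~\ref{thm:main} hold if
\begin{equation}
\|\bS\|<1-\epsilon(Q-1).
\end{equation}
In particular, \eqref{eq:printed} is sufficient when the bounds are equal and $\bS$ is symmetric.
\end{corr}
\begin{proof}
We have $\rho(\bM)\le\|\bS\|+\|\bE\|$ and $\|\bE\|=\rho(\bE)=\epsilon(Q-1)$. For a symmetric matrix, the induced $\ell_2$ norm equals the spectral radius.
\end{proof}

\section{Range of Validity of the Conditions}\label{sec:range}
\subsection{Two-User Counterexample}
The contraction lemma of \cite{AALC} requires $\|\bS+\bE\|<1$ in some induced weighted maximum norm, which implies \eqref{eq:correct}. The proof there then splits the norm and passes to $\rho(\bS)+\rho(\bE)$. However, weights that suit $\bS$ need not suit $\bE$, and the spectral radius is not subadditive. The gap cannot be closed.

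\begin{prop}\label{prop:counter}
There is a game with $Q=N=2$, equal budgets and equal uncertainty bounds that satisfies \eqref{eq:printed} and has more than one RE.
\end{prop}
\begin{proof}
Let all budgets, masks and noise powers equal $1$. Let $\epsilon_1=\epsilon_2=0.5$, and let $F_{21}(k)=1.6$ and $F_{12}(k)=0.1$ for $k=1,2$. Consider
\[
\bp_1=(1,\,0),\qquad\bp_2=(0.2,\,0.8).
\]
Then $\Phi_1=(1.42,\,2.68)$ and $\Phi_2=(1.6,\,1)$. With the water levels $2.42$ and $1.8$, formula \eqref{eq:WF} returns $\bp_1$ and $\bp_2$, so this profile is an RE. Exchanging the two frequencies gives a different RE. These two profiles force $\mathcal D_1=\mathcal D_2=\{1,2\}$, and
\[
\rho(\bS)=\sqrt{1.6\cdot0.1}=0.4<0.5=1-\rho(\bE).\qedhere
\]
\end{proof}

The example contradicts both Theorem~1 and Corollary~1 of \cite{AALC} as printed. It has $\rho(\bM)=\sqrt{1.26}>1$.

\subsection{Any Number of Users}
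Fix a nonnegative $Q\times Q$ matrix $\mathbf S=(S_{qr})$ with zero diagonal, and bounds $\epsilon_1,\dots,\epsilon_Q\ge0$. Define $\Gamma:\mathbb R_+^Q\to\mathbb R_+^Q$ by
\begin{equation}
\Gamma_q(\bd)=\sum_{r\ne q}S_{qr}d_r+\epsilon_q\sqrt{\sum_{r\ne q}d_r^2}.
\end{equation}

\begin{thrm}\label{thm:exact}
The uniqueness and convergence conclusions of Theorem~\ref{thm:main} both hold for every game with $\bS=\mathbf S$ and bounds $\epsilon_1,\dots,\epsilon_Q$ if and only if
\begin{equation}\label{eq:gain}
\mathbf 0\le\bd\le\Gamma(\bd)\quad\Longrightarrow\quad\bd=\mathbf 0 .
\end{equation}
\end{thrm}
\begin{proof}
The proof is given in Appendix~\ref{app:exact}.
\end{proof}

Thus every correct sufficient condition for these conclusions that involves only $\bS$ and $\bE$ is a special case of \eqref{eq:gain}. An individual game may still behave well when \eqref{eq:gain} fails.

\begin{Remark}
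For $Q=2$ we have $\Gamma(\bd)=\bM\bd$ and $\rho(\bM)^2=M_{12}M_{21}$. If this product is at least one, then $\bd=(M_{12},1)$ violates \eqref{eq:gain}. Hence \eqref{eq:correct} is the exact condition for two users.
\end{Remark}

\begin{Remark}
Inspecting the largest entry of $\bd$ shows that \eqref{eq:gain} holds if $\sum_rS_{qr}+\epsilon_q\sqrt{Q-1}<1$ for every $q$. In the row-sum case of Corollary~\ref{cor:equal}, the factor $Q-1$ can therefore be lowered to $\sqrt{Q-1}$.
\end{Remark}

\section{Conclusions}\label{sec:concl}
Under the condition $\rho(\bS+\bE)<1$, uniqueness of the robust equilibrium and convergence of totally asynchronous waterfilling follow from a comparison of water levels and one passage to the upper limit. The same comparison gives the continuity needed for existence in every game. The condition $\rho(\bS)<1-\rho(\bE)$ is not sufficient, and \eqref{eq:gain} describes exactly the pairs of matrices that guarantee uniqueness and convergence.

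\appendix
\subsection{Comparison of Water Levels}\label{app:move}
For $\bx,\bx'\in\mathcal P_q$, the power that must be moved to turn $\bx$ into $\bx'$ is
\begin{equation}
\delta(\bx,\bx')=\sum_k\big(x(k)-x'(k)\big)^+ .
\end{equation}
The two vectors have the same sum, so $\delta(\bx,\bx')=\frac12\|\bx-\bx'\|_1$. In particular, $\delta$ is symmetric.

Let $\mathcal K_q$ be the set of allocations in $\mathcal P_q$ that vanish outside $\mathcal D_q$. It is compact and convex, and it contains every value of $\RWF_q$.

\begin{lemma}\label{lem:move}
Let $\bp_r,\bp_r'\in\mathcal K_r$ for $r\ne q$, and put $\bx=\RWF_q(\bp_{-q})$ and $\bx'=\RWF_q(\bp'_{-q})$. Then
\begin{equation}\label{eq:move}
\delta(\bx,\bx')\le\sum_{r\ne q}M_{qr}\,\delta(\bp_r',\bp_r).
\end{equation}
\end{lemma}
\begin{proof}
Primes mark the quantities that belong to $\bp'_{-q}$. Since $\delta$ is symmetric, we may assume that the water levels satisfy $\mu\le\mu'$. For $k\in\mathcal D_q$,
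\begin{align*}
\big(x(k)-x'(k)\big)^+&\le\big(\Phi_q'(k)-\Phi_q(k)\big)^+\\
&\le\sum_{r\ne q}\big(F_{rq}(k)+\epsilon_q\big)\big(p_r'(k)-p_r(k)\big)^+\\
&\le\sum_{r\ne q}M_{qr}\big(p_r'(k)-p_r(k)\big)^+ .
\end{align*}
The first line uses $[s]_0^c-[t]_0^c\le(s-t)^+$ and $\mu\le\mu'$. The second uses \eqref{eq:Phi} and the fact that, for nonnegative vectors,
\[
\|\mathbf b\|_2\le\|\mathbf a+(\mathbf b-\mathbf a)^+\|_2\le\|\mathbf a\|_2+\sum_r(b_r-a_r)^+ .
\]
The third holds because the $r$-th term is zero unless $k\in\mathcal D_r$. For $k\notin\mathcal D_q$ we have $x(k)=x'(k)=0$, so the final bound holds there too. Summing over $k$ gives \eqref{eq:move}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Lemma~\ref{lem:move}, $\RWF$ maps the nonempty compact convex set $\mathcal K_1\times\dots\times\mathcal K_Q$ continuously into itself. Brouwer's theorem gives a fixed point, which is an RE.

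Now assume $\rho(\bM)<1$. Let $\bp^\star$ be any RE, so that $\bp_q^\star\in\mathcal K_q$ for all $q$. Take any run of \eqref{eq:alg} and put
\[
e_q(n)=\delta(\bp_q^{(n)},\bp_q^\star),\qquad d_q=\limsup_{n\to\infty}e_q(n)\le P_q .
\]
Fix $q$, and for large $n$ let $t$ be the last element of $\mathcal T_q$ smaller than $n$. Then $\bp_q^{(n)}$ is the best response to the allocations $\bp_r^{(\tau_r^q(t))}$, $r\ne q$. As $n\to\infty$, both $t$ and $\tau_r^q(t)$ tend to infinity. For large $n$, each of these allocations therefore comes after its user's first update and lies in $\mathcal K_r$. Lemma~\ref{lem:move} gives
\begin{equation}\label{eq:delay}
e_q(n)\le\sum_{r\ne q}M_{qr}\,e_r\big(\tau_r^q(t)\big).
\end{equation}
Taking upper limits yields $\bd\le\bM\bd$. Since $\bM$ is nonnegative, this can be iterated:
\[
\mathbf 0\le\bd\le\bM^j\bd\longrightarrow\mathbf 0\qquad(j\to\infty).
\]
Hence $\bd=\mathbf 0$ and the run converges to $\bp^\star$. A run has only one limit and $\bp^\star$ was an arbitrary RE, so the RE is unique. \qed

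\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\subsubsection*{Sufficiency}
We apply the argument of Appendix~\ref{app:main} with the Euclidean distance. The estimate needed for this occurs as an intermediate step in \cite{AALC}, and we derive it directly.

In the setting of Lemma~\ref{lem:move}, let $\bz=\bx-\bx'$ and $\mathbf h_r=\bp_r-\bp_r'$. The function $[\,\cdot\,]_0^c$ is nondecreasing and $1$-Lipschitz, so
\[
z(k)^2\le z(k)\big(\mu-\mu'+\Phi_q'(k)-\Phi_q(k)\big).
\]
Sum over $k$. The water levels cancel because $\sum_kz(k)=0$. Since $\bz$ vanishes outside $\mathcal D_q$ and $\mathbf h_r$ outside $\mathcal D_r$, the triangle inequality in \eqref{eq:Phi} gives
\[
\|\bz\|_2^2\le\sum_k|z(k)|\bigg(\sum_{r\ne q}S_{qr}|h_r(k)|+\epsilon_q\sqrt{\sum_{r\ne q}h_r^2(k)}\bigg).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l2}
\|\bz\|_2\le\sum_{r\ne q}S_{qr}\|\mathbf h_r\|_2+\epsilon_q\sqrt{\sum_{r\ne q}\|\mathbf h_r\|_2^2}.
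\end{equation}

An RE exists by Theorem~\ref{thm:main}. For any RE $\bp^\star$ and any run, let $e_q(n)=\|\bp_q^{(n)}-\bp_q^\star\|_2$ and $d_q=\limsup_ne_q(n)<\infty$. As in \eqref{eq:delay}, inequality \eqref{eq:l2} bounds $e_q(n)$, for large $n$, by $\Gamma_q$ evaluated at the delayed errors $e_r(\tau_r^q(t))$, $r\ne q$. The function $\Gamma_q$ is continuous and nondecreasing in each variable, so $\bd\le\Gamma(\bd)$. Condition \eqref{eq:gain} forces $\bd=\mathbf 0$, and convergence and uniqueness follow as before.

\subsubsection*{Necessity}
Suppose that $\mathbf 0\le\bd\le\Gamma(\bd)$ and $\bd\ne\mathbf 0$. Take $N=3$, $\sigma_q^2(k)=1$, $F_{rq}(k)=S_{qr}$ and $\mathcal D_q=\{1,2,3\}$, so that $\bS=\mathbf S$. A user with $d_q=0$ receives budget $1$ and mask $(0,0,2)$, and thus always stays on frequency $3$. A user with $d_q>0$ receives budget $d_q$ and mask $(d_q,d_q,0)$, and starts at $(d_q,0,0)$.

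Let all users update at every step without delay. At the start, a user with $d_q>0$ sees
\[
\Phi_q(1)=1+\Gamma_q(\bd)\ge1+d_q,\qquad\Phi_q(2)=1 .
\]
The water level $1+d_q$ shows that its best response is $(0,d_q,0)$. So all these users move to frequency $2$ together, and by symmetry they all return at the next step. The run has period two and does not converge. \qed

\end{document}
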